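# Admissibility, Unique Risk, and the Ends of the Parameter Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Hartigan's main theorem on second order asymptotic risk asserts that, on a bounded parameter domain, a prior is admissible exactly when no other prior has the same risk. We show that this can fail, and find when it holds, allowing any domain $D\subset R^d$. Whatever the asymptotic covariance matrix $V$, it holds for all priors if and only if $D$ has at least two ends. It holds on any domain for priors $p$ with $pV\in L^{d/(d-2)}$, and no other exponent will do. It holds without restriction when competing priors are replaced by competing decision functions. For $d\ge3$ we also determine which cones arise from the priors sharing the risk of an inadmissible prior. On a domain with one end, every metrizable Choquet simplex occurs as a base.*

## 1 Introduction

Let a parameter $x$ range over a connected open set $D\subset R^d$, and let $V(x)$ be the asymptotic covariance matrix of efficient estimators. In the theory of Hartigan [Ha10], which builds on [Br79] and [Ha98], an estimator is described to second order by a vector field $b$, its *decision function*. Its asymptotic Kullback–Leibler risk, relative to the uniform prior, is

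$$R(b)=\operatorname{div}(Vb)+\tfrac12\,b\cdot Vb. \tag{1}$$

A prior density $p$ has decision function $b^p=\nabla\log p$ and risk $R(p)=R(b^p)$. All our statements concern the risk (1). We assume that $V$ is positive definite, that $p>0$, and that locally $V,b\in C^{1,\alpha}$ and $p\in C^{2,\alpha}$, where $0<\alpha<1$. Priors may be improper, and proportional priors are identified.

Theorem 3 of [Ha10] states that the following properties of $p$ are equivalent when $D$ is bounded.

- *Bayes:* no other prior $p^*$ has $\int_D(R(p^*)-R(p))\,p\le0$.
- *Admissible:* no other prior has $R(p^*)\le R(p)$ throughout $D$.
- *Unique Risk:* no other prior has $R(p^*)=R(p)$ throughout $D$.
- *Brown:* every positive solution of $\operatorname{div}(pV\nabla h)=0$ in $D$ is constant.

The implication from Unique Risk to Admissible is false in general. Its proof in [Ha10] carries a boundary flux through a locally uniform limit, and that limit may be constant. We replace the theorem by four results, in which $D$ need not be bounded.

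1. For any given $V$, the four properties are equivalent for every prior **if and only if $D$ has at least two ends** (Theorem 3). For bounded $D$ this says that $R^d\setminus D$ is disconnected.
2. On any domain with $d\ge2$, they are equivalent when $pV\in L^{d/(d-2)}(D)$. Every other exponent admits counterexamples (Theorems 4 and 5).
3. On any domain, $p$ is admissible if and only if no other *decision function* has its risk (Theorem 1).
4. For $d\ge3$ and any given $D$ and $V$, we classify the cones formed by the square roots of the priors sharing the risk of an inadmissible prior (Theorem 6).

The link between admissibility and recurrence is due to Brown [Br71]. It is developed for differential inequalities and second order risks by Levit [Le82], [Le85], Brown [Br88] and Komaki [Ko06]; Roshka [Ro26] gives recent tests for recurrence. We claim no novelty for that link. Li and Tam [LT92] showed that a complete nonparabolic manifold has at least as many independent positive harmonic functions as ends, and Theorem 2 adapts their result. In the opposite direction, the closest work we know is that of Nakai and Tada [NT84]. They obtain every countable number of extreme positive solutions, and a continuum, for Schrödinger equations on the punctured disc. Our constructions keep an arbitrary $D$ and $V$ fixed, and for $d\ge3$ they prescribe the whole cone with its topology. Other borrowed ideas are credited where they are used.

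## 2 Risk matching decision functions

For a prior $p$ write

$$A=pV,\qquad Lh=\operatorname{div}(A\nabla h),\qquad E(\varphi)=\int\nabla\varphi\cdot A\nabla\varphi .$$

A *solution* means a solution of $Lh=0$. Expanding (1) gives

$$p\,[R(b^p+w)-R(p)]=\operatorname{div}(Aw)+\tfrac12 w\cdot Aw,\qquad p\,[R(ph^2)-R(p)]=2Lh/h. \tag{2}$$

Let $\mathcal H(p)$ be the cone of nonnegative solutions in $D$, with the topology of locally uniform convergence. The priors having risk $R(p)$ are the $ph^2$ with $0\ne h\in\mathcal H(p)$. So Unique Risk and Brown are equivalent.

For Lipschitz $\varphi$ of compact support, integration by parts and $2ab\le a^2/4+4b^2$ yield

$$\int[R(b^p+w)-R(p)]\,p\varphi^2\ \ge\ \tfrac14\int\varphi^2\,w\cdot Aw-4E(\varphi). \tag{3}$$

Exhaust $D$ by smooth bounded domains $D_n$ with $\bar D_n\subset D_{n+1}$. By filling holes, arrange that no component of $D\setminus\bar D_n$ is relatively compact in $D$. Let $H_nf(x)=\int f\,d\omega_n^x$ be the solution in $D_n$ with boundary values $f$. The harmonic measure $\omega_n^x$ has a density on $\partial D_n$, bounded uniformly for $x$ in compact subsets of $D_n$. Let $G_nf$ solve $-Lu=f$ in $D_n$ with zero boundary values. We freely use the maximum principle and the Harnack, Caccioppoli and Schauder estimates [GT98].

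Exactly one of the following cases holds; see [Pi95, Chapter 4], [Gr99, Theorem 5.1] and [PT06].

*Recurrent:* there are Lipschitz $\varphi_k$ of compact support with $0\le\varphi_k\le1$, $\varphi_k\to1$ pointwise, and $E(\varphi_k)\to0$.

*Transient:* $G_nf$ converges locally uniformly to a function $Gf$ for each Hölder continuous $f$ of compact support. Moreover, for each compact $K\subset D$ there is a constant $C_K$ such that

$$\int_K\varphi^2\le C_KE(\varphi)\qquad\text{for all }\varphi\in\bigcup_nW^{1,2}_0(D_n). \tag{4}$$

Increasing $p$ preserves transience.

**Theorem 1.** *On any domain, Bayes, Admissible and Recurrent are each equivalent to the following property.*

*Unique Decision: no decision function $b\ne b^p$ has $R(b)=R(p)$.*

*In particular, each implies Unique Risk.*

**Proof.** Suppose $p$ is recurrent, and that $f=p[R(b^p+w)-R(p)]$ has Lebesgue integral in $[-\infty,0]$. Dominated convergence for $f^+$ and Fatou's lemma for $f^-$ give $\limsup\int f\varphi_k^2\le0$. By (3), $w=0$. This proves Bayes, Admissible and Unique Decision.

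Suppose $p$ is transient. Take $h=1+G\psi$, where $\psi\ge0$ is smooth, nonzero and compactly supported. Then $h$ is nonconstant and $R(ph^2)\le R(p)$ by (2). So Admissible and Bayes fail.

It remains to find a second decision function with risk $R(p)$. For $d=1$, Theorem 2 below provides one, since an interval has two ends. For $d\ge2$, take a smooth compactly supported vector field $a$ with nonzero curl. By (4) we may scale it so that $\int\varphi^2a\cdot Aa\le\frac12E(\varphi)$. The form

$$B(h,\varphi)=\int(\nabla h+ah)\cdot A(\nabla\varphi-a\varphi)$$

then satisfies $B(\varphi,\varphi)\ge\frac12E(\varphi)$. By the Lax–Milgram lemma there is $h_n\in1+W_0^{1,2}(D_n)$ with $B(h_n,\varphi)=0$ for all $\varphi\in W_0^{1,2}(D_n)$. Taking $\varphi=\min(h_n,0)$ shows $h_n\ge0$, and Harnack's inequality gives $h_n>0$.

Normalize $h_n$ at a fixed point. A subsequence converges to a positive $h\in C^{2,\alpha}$ such that $F=\nabla h+ah$ satisfies $\operatorname{div}(AF)+a\cdot AF=0$ in $D$. For $w=2F/h=2a+2\nabla\log h$,

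$$\operatorname{div}(Aw)+\tfrac12w\cdot Aw=\frac2h\,[\operatorname{div}(AF)+a\cdot AF]=0 .$$

Thus $R(b^p+w)=R(p)$. The curl of $w$ is twice that of $a$, so $w\neq0$. ∎

Under a smooth change of parameter, $p$ transforms as a density and $V$ as a covariance matrix. This preserves $E$, and hence both recurrence and Brown. The case $p=1$, $V=I$ on $R^3$ is transient, and satisfies Brown by Liouville's theorem. Mapping $R^3$ onto a ball gives a first counterexample to the theorem in [Ha10].

## 3 On which domains does unique risk imply admissibility?

Each component $\Gamma$ of $\partial D_n$ separates $R^d$, by the Jordan–Brouwer theorem. Hence these components correspond one to one with the components of $D\setminus\bar D_n$. We say that the component adjacent to $\Gamma$, and everything in it, lies *beyond* $\Gamma$. The part of $D_{n+1}$ beyond $\Gamma$ is connected, since each of its components must contain an outer collar of $\Gamma$.

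An *end* is a nested sequence of components of the sets $D\setminus\bar D_n$. The ends form a compact space $\mathcal E$, independent of the exhaustion. The components of $\partial D_n$ induce a partition $\mathcal P_n$ of $\mathcal E$ into nonempty clopen sets. Every clopen set is a union of cells of $\mathcal P_n$ for large $n$.

For $d\ge2$, the complement of $D_n$ in the sphere $R^d\cup\{\infty\}$ has one component for each $\Gamma$, and each contains a point outside $D$. So $D$ has one end exactly when its complement in the sphere is connected.

By a *cone* we mean a convex cone with compact base in a locally convex Hausdorff space. Maps of cones are *linear* if they are additive and positively homogeneous, and an *isomorphism* is a linear homeomorphism. Say that a cone $C$ *splits over the ends* if there are continuous linear maps $T_U:C\to C$, indexed by clopen $U\subset\mathcal E$, such that $T_{\mathcal E}$ is the identity, $T_U\ne0$ for $U\neq\emptyset$, and

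$$T_{U\cup W}=T_U+T_W,\qquad T_UT_W=0\qquad\text{whenever }U\cap W=\emptyset .$$

It follows that $T_UT_W=T_{U\cap W}$ in general. With $k<\infty$ ends, splitting means that $C$ is a direct sum of $k$ nonzero closed subcones.

**Theorem 2.** *If $p$ is inadmissible, then $\mathcal H(p)$ has a metrizable Choquet simplex as a base, and splits over the ends. In particular, if $D$ has at least $k$ ends, where $k<\infty$, then $\mathcal H(p)$ has dimension at least $k$.*

**Proof.** Fix $x_0\in D_1$. The base $\{h(x_0)=1\}$ is compact and metrizable by the Harnack and Schauder estimates. The increasing limit of $H_n\max(h,h')$ is the least upper bound of $h$ and $h'$ in the cone. So the cone is a lattice, and its base is a simplex.

By the first paragraph of the proof of Theorem 1, $p$ is transient. For clopen $U$ choose a smooth $\chi_U:D\to[0,1]$ which, outside some $D_N$, is $1$ on the components leading to $U$ and $0$ on the others. For $h\in\mathcal H(p)$, the function

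$$L(\chi_Uh)=2\nabla\chi_U\cdot A\nabla h+hL\chi_U$$

has support in a fixed compact set, and depends continuously on $h$ in the supremum norm. For large $n$ we have $H_n(\chi_Uh)=\chi_Uh+G_nL(\chi_Uh)$. Therefore

$$T_Uh=\lim_nH_n(\chi_Uh)=\chi_Uh+GL(\chi_Uh) \tag{5}$$

defines a continuous linear map of $\mathcal H(p)$ into itself. The first expression shows that it is independent of the choice of $\chi_U$, additive in $U$, and the identity for $U=\mathcal E$.

Let $U\cap W=\emptyset$. By (5), there is a smooth compactly supported $\psi\ge0$ with $\chi_UT_Wh\le G\psi$ on $\partial D_n$ for all large $n$. Since $H_nG\psi=G\psi-G_n\psi\to0$, we get $T_UT_Wh=0$.

Finally let $U\ne\emptyset$, and put $h_n=H_n\chi_U/H_n\chi_U(x_0)$. For large $n$, $\chi_U^2=\chi_U$ on $\partial D_n$, so $h_n=\chi_Uh_n+G_nL(\chi_Uh_n)$. A subsequence converges locally in $C^2$ to a solution $h$ with $h(x_0)=1$ and $T_Uh=h$. ∎

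**Theorem 3.** *Fix any $D$ and $V$. Bayes, Admissible, Unique Risk and Brown are equivalent for every prior if and only if $D$ has at least two ends.*

*If $D$ has one end, then for every inadmissible $p_0$ and every compact $K\subset D$ there is an inadmissible $p\ge p_0$, equal to $p_0$ on $K$, that has Unique Risk.*

**Proof.** With two or more ends, apply Theorems 1 and 2.

Inadmissible priors always exist. Take any prior $p$ and a smooth nonzero $\psi\ge0$ of compact support. Solve $Lh=\psi h$ in $D_n$ with boundary values $1$, normalize at a point, and pass to a positive limit $h$ in $D$. By (2), $p$ improves on $ph^2$. So it suffices to prove the second assertion.

We make the prior very large on a sequence of connected separating shells. For a related use of connected separators in networks, see Carmesin [Ca11].

Assume $K\subset D_1$. Since $D$ has one end, each $\partial D_n$ is connected. Choose connected neighbourhoods $N_n\subset\subset N_n'\subset\subset N_n''$ of $\partial D_n$, with the $N_n''$ relatively compact in $D$, disjoint, locally finite and disjoint from $K$. Let $\varphi_n$ be smooth, supported in $N_n''$, and equal to $1$ on $N_n'$. Put $p=mp_0$, where $m\ge1$ is smooth, equals $1$ outside $\bigcup N_n'$, and equals a constant $\lambda_n$ on $N_n$. Then $p$ is transient.

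For a positive solution $h$, apply (3) with $w=2\nabla\log h$. Since $m=1$ wherever $\nabla\varphi_n\neq0$,

$$\lambda_n\int_{N_n}\nabla\log h\cdot p_0V\nabla\log h\ \le\ 4\int\nabla\varphi_n\cdot p_0V\nabla\varphi_n . \tag{6}$$

In $N_n$, $h$ solves the fixed equation $\operatorname{div}(p_0V\nabla h)=0$. Its positive solutions, normalized at a point, form a compact set in $C^1_{\rm loc}(N_n)$. If the integral on the left of (6) tends to zero along a sequence of them, every limit is constant. We may therefore choose $\lambda_n$, independently of the other constants, so that (6) forces

$$\max_{\partial D_n}h\le(1+1/n)\min_{\partial D_n}h .$$

The maximum principle extends this inequality to $\bar D_n$. Letting $n\to\infty$ shows that $h$ is constant. ∎

## 4 For which priors does unique risk imply admissibility?

The priors just constructed may be very large near the boundary. An integrability condition excludes all counterexamples. The mechanism is that harmonic measure cannot concentrate at a point of zero capacity. It is used for graphs by Benjamini and Schramm [BS96] and by Lenz, Puchert and Schmidt [LPS23]. We read $d/(d-2)$ as $\infty$ when $d=2$.

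**Theorem 4.** *Let $d\ge2$ and $\operatorname{tr}(pV)\in L^{d/(d-2)}(D)$. Then Bayes, Admissible, Unique Risk and Brown are equivalent for $p$. If they fail, the bounded solutions form an infinite dimensional space.*

**Proof.** It suffices to prove the last conclusion for transient $p$, since adding a constant makes a bounded solution positive.

Let $\mathcal F$ consist of the Lipschitz functions on $R^d$ that are constant outside a bounded set, viewed as functions on the sphere. Hölder's inequality gives

$$E(f)\le\|\operatorname{tr}A\|_{d/(d-2)}\,\|\nabla f\|_d^2,\qquad f\in\mathcal F. \tag{7}$$

Fix a smooth probability density $\psi$ with compact support in $D_1$, and put $\omega_n=\int\omega_n^x\,\psi(x)\,dx$. Along a subsequence, $\omega_n$ converges weakly on the sphere to a probability measure $\omega$ carried by the complement of $D$.

If $g$ is continuous in $D$ with $E(g)<\infty$, then $g-H_ng$ is the $E$-orthogonal projection of $g$ onto $W_0^{1,2}(D_n)$. So (4) gives

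$$\Big|\int g\,d\omega_n-\int g\psi\Big|\le C\,E(g)^{1/2}, \tag{8}$$

with $C$ independent of $n$ and $g$.

For any $\xi\notin D$, including $\infty$, logarithmic cutoffs give $f\in\mathcal F$ with $0\le f\le1$, $f(\xi)=1$, $f\psi=0$, and $\|\nabla f\|_d$ arbitrarily small. By (7) and (8), $\omega\{\xi\}=0$. Thus $\omega$ has infinite support.

For $f\in\mathcal F$, extend $\varphi_k=f-H_kf$ by zero outside $D_k$. These are projections onto increasing subspaces, so they are Cauchy for $E$, and in $L^2_{\rm loc}$ by (4). Hence $H_kf$ converges locally uniformly to a bounded solution $Hf$, depending linearly on $f$.

Suppose $Hf=0$. Then $f-\varphi_k\to0$ boundedly, pointwise and in energy. By the product rule and dominated convergence, so does $g_k=f(f-\varphi_k)$. But $g_k=f^2$ on $\partial D_n$ for $n\ge k$. Apply (8) to $g_k$, let $n\to\infty$ along the subsequence, and then let $k\to\infty$. The result is $\int f^2d\omega=0$.

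Every function in the kernel of $H$ therefore vanishes on the infinite support of $\omega$. So $H$ has infinite rank. ∎

**Theorem 5.** *Let $V=I$.*

*(a) For $d\ge3$ there is a smooth inadmissible prior on $R^d$ that has Unique Risk and lies in $L^s$ for every $s>d/(d-2)$.*

*(b) For $d\ge2$ there is a smooth inadmissible prior on a ball that has Unique Risk and lies in $L^s$ for every $0<s<d/(d-2)$. In particular, this prior is proper.*

**Proof.** We use two classical facts about a positive continuous weight $q$.

First, $q$ is transient if $q\ge c|x|^{2-d}\log^2|x|$ on a set $\{r\theta:r\ge r_0,\ \theta\in\Theta\}$ in the domain, where $r_0>1$ and $\Theta$ is a spherical cap. Indeed $\int_{r_0}^\infty dr/(r\log^2r)<\infty$, so the Cauchy–Schwarz inequality along rays gives $\int_\Theta\varphi(r_0\theta)^2d\theta\le CE(\varphi)$ for compactly supported $\varphi$.

Second, suppose that $q$ is defined on $R^d$ and is comparable to $|x|^{2-d}\log^2|x|$ near infinity. Then every positive weak solution of $\operatorname{div}(q\nabla h)=0$ is constant. Indeed, Moser's Harnack inequality holds on large spheres with a uniform constant. Apply it to $h-\inf h$ and use the maximum principle.

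These facts prove (a), with $p=(1+|x|^2)^{1-d/2}\log^2(2+|x|^2)$.

For (b), begin on the half space $\{x_d>1\}$ with $q_0=|x|^{2-d}(1+\log|x|)^2$. Write $x=(x',x_d)$ and put

$$z_n=1+2^{-n},\qquad x_0=(0,3),\qquad K_n=\{x_d\ge z_{n-1},\ |x|\le n+2\}.$$

We construct smooth positive weights $q_n\le q_{n-1}$, with $q_n$ differing from $q_{n-1}$ only in a compact subset of $\{z_{n+1}<x_d\le z_n\}$, having this property:

$(*)$ every positive solution for $q_n$ in $\{x_d>z_{n+1}\}$ with $h(x_0)=1$ satisfies $|h-1|\le1/n$ on $K_n$.

Given $q_{n-1}$, reflect its restriction to $\{x_d\ge z_n\}$ evenly across the plane $x_d=z_n$. The second fact applies to the reflected weight. By Harnack compactness there is an open ball $B\supset K_n$, with centre $(0,z_n)$ and radius $r$, such that every nonnegative weak solution for the reflected weight in $B$ with $h(x_0)=1$ has $|h-1|\le1/(2n)$ on $K_n$. Put

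$$Z=\{|x'|<r,\ (z_n+z_{n+1})/2<x_d<z_n\},\qquad q_n=q_{n-1}/(1+t\rho),$$

where $\rho\ge0$ is smooth and is positive exactly on $Z$.

Suppose $(*)$ fails for solutions $h_t$ along a sequence $t\to\infty$. The set $\{x_d>z_{n+1}\}\setminus\bar Z$ is connected, and the equation there does not depend on $t$. Harnack's inequality in this set, followed by the maximum principle, bounds $h_t$ locally in all of $\{x_d>z_{n+1}\}$. Caccioppoli's inequality then bounds the local energies. Consequently

$$\int_Zq_n|\nabla h_t|\le C\Big(\int_Zq_n\Big)^{1/2}\to0 .$$

In $B^+=B\cap\{x_d>z_n\}$, a subsequence converges weakly in $W^{1,2}$ and locally uniformly to some $h$. Given $\varphi\in C_c^\infty(B)$, cut it off below the plane so that its support there lies in $Z$, and use it as a test function. In the limit, $\int_{B^+}q_{n-1}\nabla h\cdot\nabla\varphi=0$. So the even reflection of $h$ is a weak solution in $B$, and $|h-1|\le1/(2n)$ on $K_n$. This contradiction proves $(*)$ for large $t$.

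The limit $q=\lim q_n$ agrees with $q_n$ on $\{x_d>z_{n+1}\}$, so it satisfies Brown. It agrees with $q_0$ on $\{x_d\ge2\}$, so it is transient. The inversion $y=x/|x|^2$ maps the half space onto a ball, and carries the energy for $q$ to the energy for

$$p(y)=|y|^{4-2d}\,q(y/|y|^2)\le|y|^{2-d}(1-\log|y|)^2 .$$

This prior has the stated integrability. ∎

## 5 Which families of priors can share a risk?

Unique Risk says that $\mathcal H(p)$ is a single ray. For $d\ge3$, Theorem 2 turns out to list all the restrictions on this cone.

**Theorem 6.** *Fix any $D$ and $V$ with $d\ge3$. A cone $C$ is isomorphic to $\mathcal H(p)$ for some inadmissible prior $p$ if and only if it has a metrizable Choquet simplex as a base and splits over the ends of $D$. Given an inadmissible $p_0$ and a compact $K\subset D$, we may take $p\ge p_0$ with $p=p_0$ on $K$.*

*If $d\ge2$ and $D$ has $k<\infty$ ends, the finite dimensions of $\mathcal H(p)$ attained by inadmissible priors are exactly $k,k+1,k+2,\dots$.*

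With one end, the splitting condition is automatic.

We first represent $C$ by a Markov chain, and then build a prior whose harmonic measures imitate the chain. For one end, the representation goes back to Lazar and Lindenstrauss [LL71]. The use of thin, highly conducting wires to produce distant interactions is familiar from homogenization; see Camar-Eddine and Seppecher [CS02]. Throughout this section $K\subset D_1$, and $\|\cdot\|$ is the maximum norm.

**Lemma 1.** *Let $C$ have a metrizable simplex base and split over the ends. Then there are*

- *finite sets $I_n$, and maps $\gamma$ of $I_n$ onto the set of components of $\partial D_n$;*
- *stochastic $I_n\times I_{n+1}$ matrices $P_n$, with $P_n(i,j)>0$ only if $\gamma(j)$ lies beyond $\gamma(i)$;*
- *strictly positive probability vectors $\pi_n$ on $I_n$, with $\pi_{n+1}=\pi_nP_n$,*

*such that $C$ is isomorphic to the following cone, with the product topology:*

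$$\{(v_n):\ v_n\in[0,\infty)^{I_n},\ v_n=P_nv_{n+1}\}. \tag{9}$$

**Proof.** Let $\mathcal A$ be the space of continuous linear real functions on $C$, with the supremum norm on the base. Let $u\in\mathcal A$ equal $1$ on the base. The space $\mathcal A$ is separable, and its positive functionals are the evaluations at points of $C$. Since the base is a simplex, $\mathcal A$ has *interpolation*: if $f_i\le g_j$ for $i,j=1,2$, some element lies above both $f_i$ and below both $g_j$ [Go86, Chapter 11].

Write $f_U=f\circ T_U$. Choose a countable dense rational subspace $\mathcal G\subset\mathcal A$ that contains $u$ and is closed under the countably many maps $f\mapsto f_U$. Order it by declaring $f\succeq0$ when $f\ge0$ and the zero set of $f$ in $C$ is $\ker T_U$ for some clopen $U$. Since $\ker T_U\cap\ker T_W=\ker T_{U\cup W}$, this makes $\mathcal G$ an ordered group. It has order unit $u$. It is *unperforated*: $Nf\succeq0$ for a positive integer $N$ implies $f\succeq0$. The maps $f\mapsto f_U$ preserve this order.

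To check interpolation in $\mathcal G$, let $f_i\preceq g_j$. Partition $\mathcal E$ into clopen pieces $W$, each contained in or disjoint from each of the four sets $U$ attached to the differences $g_j-f_i$. It suffices to interpolate between the $(f_i)_W$ and the $(g_j)_W$, and then sum over $W$. If some $(g_j-f_i)_W$ is zero, use that $(f_i)_W$. Otherwise compactness gives $\delta>0$ with $(g_j-f_i)_W\ge2\delta u_W$ for all $i,j$. Choose $f\in\mathcal A$ with

$$(f_i)_W+\delta u_W\le f\le(g_j)_W-\delta u_W ,$$

and $f'\in\mathcal G$ with $|f'-f|\le\delta u/2$. Then $f'_W$ interpolates.

We now use the theorem of Effros, Handelman and Shen [EHS80], in the form given in [Go86, Chapter 3]. A countable unperforated ordered abelian group with interpolation and an order unit is the direct limit of a sequence of coordinatewise ordered groups $\mathbb Z^{I_n}$ with strictly positive units $u_n$, under positive maps preserving the units.

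Let $g_{n,i}\succeq0$ be the images of the basis vectors in $\mathcal G$, omitting those that are zero. Then

$$g_{n,i}=\sum_jN_n(i,j)\,g_{n+1,j},\qquad u=\sum_iu_n(i)\,g_{n,i},\qquad u_{n+1}=u_nN_n,$$

with $N_n\ge0$. Positive homomorphisms $\mathcal G\to R$ correspond to nonnegative sequences with $y_n=N_ny_{n+1}$. Such a homomorphism is bounded for the supremum norm, so it extends to a positive functional on $\mathcal A$. Therefore $c\mapsto(g_{n,i}(c))$ is a continuous linear bijection from $C$ onto these sequences. It is a homeomorphism by compactness of the base.

For each $n$, at every sufficiently late stage the identity $u=\sum_{U\in\mathcal P_n}u_U$ is represented by nonnegative integer vectors. Each generator $g$ of that stage is then at most some $u_U$. Hence $g=g_U$ for a unique cell $U$ of $\mathcal P_n$. Every cell occurs, because $u_U\ne0$. Pass to a subsequence of stages so that this holds at stage $n$, and let $\gamma(i)$ be the boundary component belonging to the cell of $g_{n,i}$. If $N_n(i,j)>0$, then $0\ne g_{n+1,j}\le g_{n,i}$, so $\gamma(j)$ lies beyond $\gamma(i)$.

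Finally, let $c^*=\sum2^{-l}c_l$ with $(c_l)$ dense in the base, so that every $g_{n,i}(c^*)>0$. Set

$$v_n(i)=\frac{g_{n,i}(c)}{g_{n,i}(c^*)},\qquad P_n(i,j)=N_n(i,j)\frac{g_{n+1,j}(c^*)}{g_{n,i}(c^*)},\qquad\pi_n(i)=u_n(i)\,g_{n,i}(c^*).$$

These have the required properties. ∎

**Lemma 2.** *Let $d\ge3$, take the data of Lemma 1, and let $0<\varepsilon_n<1$. There is a smooth $m\ge1$, equal to $1$ on $K$, such that the following holds for $p=mp_0$. There are increasing compact sets $K_n\subset D_n$ with $\bar D_n\subset K_{n+1}$, and positive linear maps preserving constants,*

$$J_n:C(K_n)\to R^{I_n},\qquad S_n:R^{I_{n+1}}\to\{\text{solutions in }D_n\},$$

*such that*

*(a) $\|J_nS_nv-P_nv\|\le\varepsilon_n\|v\|$ for all $v$;*

*(b) $|h-S_nJ_{n+1}h|\le\varepsilon_n\sup|h|$ on $K_n$, for every bounded solution $h$ in $D_{n+1}$;*

*(c) $|h-S_nJ_{n+1}h|\le\varepsilon_n\|J_{n+1}h\|$ on $K_n$, for every $h\in\mathcal H(p)$.*

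**Proof.** *Choices made in advance.* Near $\partial D_n$ use normal coordinates $(y,\sigma)$, where $y\in\partial D_n$ and $\sigma$ is signed distance, positive in $D_n$. Choose $r_n$ so that the collars $\{|\sigma|\le3r_n\}$ are disjoint tubular neighbourhoods in $D$ avoiding $K$. Put $K_n=D_n\setminus\{\sigma<r_n\}$.

For $i\in I_n$ choose open discs $\Delta_i\subset\subset\Delta_i'\subset\gamma(i)$, with the $\Delta_i'$ disjoint. Choose smooth $\psi_i:\partial D_n\to[0,1]$, supported in $\Delta_i'$ and equal to $1$ near $\bar\Delta_i$. Let $J_nh(i)$ be the mean of $h$ over $\Delta_i\times(r_n,2r_n)$.

Fix $\tau_n<r_n/2$ with $c_n\tau_n<\varepsilon_n/2$. Here $c_n$ is the constant in Step 2, which depends only on these choices and on $p_0V$. Let $\kappa_n\ge1$ be a Harnack constant, on each component of $\{\sigma=\tau_n/2\}$, for positive solutions of $\operatorname{div}(p_0V\nabla h)=0$ in the strip $\{0<\sigma<\tau_n\}$. Put $D_n'=D_n\setminus\{\sigma\le\tau_n/2\}$.

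Starting from $m=1$, we now proceed by stages. Stage $n$ leaves $m$ unchanged on $\bar D_{n-1}$ and settles it on $\bar D_n$. It also produces a Borel partition $(F_j)_{j\in I_{n+1}}$ of $\partial D_n$, with $F_j$ contained in the component beyond which $\gamma(j)$ lies. We set

$$S_nv(x)=\sum_jv(j)\,\omega_n^x(F_j).$$

Steps 1 to 4 describe stage $n$.

*Step 1: conductors.* If $n=1$, put $X_i=\Delta_i\times(\tau_1,2r_1)$. If $n\ge2$, put $\eta=\varepsilon_{n-1}/(2\kappa_n)$, and let $(F_i)_{i\in I_n}$ be the partition of $\partial D_{n-1}$ already chosen. Choose finitely many disjoint closed discs in $\partial D_{n-1}$, each labelled by an $i$ such that $\gamma(i)$ lies beyond its component, so that the unions $Q_i$ of the discs labelled $i$ satisfy

$$\sum_i\omega_{n-1}^x(F_i\setminus Q_i)\le\eta/4,\qquad x\in K_{n-1}. \tag{10}$$

To find them, approximate the $F_i$ in surface measure by compact subsets, surround these by disjoint open sets, and apply Vitali's covering theorem. The bound on the density of $\omega^x_{n-1}$ then gives (10).

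Join each disc labelled $i$ to the face $\Delta_i\times\{2r_n\}$ by an arc in the connected region between them, outside $\bar D_{n-1}$ and $\{\sigma\le 2r_n\}$. Since $d\ge3$, the arcs may be taken disjoint. Form $X_i$ from $\Delta_i\times(\tau_n,2r_n)$, thin plates on the outer side of the discs labelled $i$, and thin tubes about their arcs. The $X_i$ are connected open subsets of $D_n\setminus\bar D_{n-1}$ with disjoint closures, and

$$\bar X_i\cap\{\sigma\le r_n\}=\bar\Delta_i\times[\tau_n,r_n].$$

Add $\lambda\theta+t\rho$ to $m$. Here $\rho\ge0$ is smooth and positive exactly on $\bigcup X_i$. The smooth function $\theta$ takes values in $[0,1]$, equals $1$ for $|\sigma|\le\tau_n$, and vanishes outside $\{|\sigma|<2\tau_n\}$. We choose $\lambda$ first and then $t$. In the strip $\{0<\sigma<\tau_n\}$ we have $m=1+\lambda$, so the Harnack constant $\kappa_n$ remains valid.

*Step 2: concentration of harmonic measure.* Fix $i\in I_n$. There is a smooth $\Psi$ on $\bar D_n$ that equals $\psi_i(y)$ for $0\le\sigma\le r_n$, equals $1$ on $X_i$, and vanishes on the other conductors. Indeed, these prescriptions agree near their overlaps. The energy of $\Psi$ in $D_n$ is at most $c'+c\lambda\tau_n$. Here $c'$ is independent of $\lambda$ and $t$, while $c$ depends only on the collar, the $\psi_i$ and $p_0V$.

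Fix $\lambda$ so large that $c'\le c\lambda\tau_n$ for all $i$. By Dirichlet's principle, $f_i=H_n\psi_i$ has energy at most $2c\lambda\tau_n$ for every $t$. In particular,

$$\int_{0<\sigma<\tau_n}\nabla f_i\cdot p_0V\nabla f_i\le2c\tau_n . \tag{11}$$

As $t\to\infty$, the $f_i$ are bounded in $W^{1,2}(D_n)$. Any weak limit $f$ satisfies (11), has trace $1$ on $\Delta_i$, and has $\int\rho|\nabla f|^2=0$. So $f$ is a constant $\beta$ on $X_i$. Integrate across the strip along the normals from $\Delta_i$. The Cauchy–Schwarz inequality and (11) give $|1-\beta|\le c_n\tau_n$, where $c_n$ depends only on $c$, the collar, the $\Delta_i$ and $p_0V$. Thus, for all large $t$,

$$J_nf_i(i)>1-\varepsilon_n/2,\qquad i\in I_n. \tag{12}$$

*Step 3: reconstruction from the means.* Let $n\ge2$. We claim that, for all large $t$, every bounded solution $h$ in $D_n'$ satisfies

$$|h-S_{n-1}J_nh|\le\eta\,\sup_{D_n'}|h|\quad\text{on }K_{n-1}. \tag{13}$$

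Otherwise there are solutions $h_t$ with $\sup|h_t|=1$ violating (13) along a sequence $t\to\infty$. Use Caccioppoli's inequality with a cutoff varying only in $\{\tau_n/2<\sigma<3\tau_n/4\}$. It bounds their energies on $D_n\setminus\{\sigma\le3\tau_n/4\}$ independently of $t$. A subsequence converges there weakly in $W^{1,2}$, and its traces converge in $L^2(\partial D_{n-1})$.

As in Step 2, the limit is a constant $\beta_i$ on each $X_i$. So $J_nh_t(i)\to\beta_i$, and the trace of the limit on $Q_i$ is $\beta_i$. Now

$$h_t(x)-S_{n-1}J_nh_t(x)=\sum_i\int_{F_i}\big(h_t-J_nh_t(i)\big)\,d\omega_{n-1}^x ,$$

and $\omega_{n-1}^x$ does not depend on $t$. The integrals over $F_i\cap Q_i$ tend to zero uniformly on $K_{n-1}$. By (10), the rest contributes at most $\eta/2$. This contradiction proves the claim. Fix $t$ so that (12) holds and, when $n\ge2$, so does (13).

*Step 4: the next partition.* Let $\mu_i$ be the mean of $\omega_n^x$ over $x\in\Delta_i\times(r_n,2r_n)$. It has no atoms, and $\mu_i(\Delta_i')>1-\varepsilon_n/2$ by (12). Divide each $\Delta_i'$ among the sets $F_j$ with $P_n(i,j)>0$, so that

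$$\mu_i(F_j\cap\Delta_i')=P_n(i,j)\,\mu_i(\Delta_i').$$

Give the remainder of each component of $\partial D_n$ to any $j\in I_{n+1}$ with $\gamma(j)$ beyond it. Then $\sum_j|\mu_i(F_j)-P_n(i,j)|\le\varepsilon_n$, which is (a). This completes stage $n$.

*Conclusion.* The additions to $m$ are locally finite, so $m$ is smooth. Inequality (13) gives (b).

For (c), take $h\in\mathcal H(p)$ and $i\in I_n$. Let $\Gamma'$ be the component of $\{\sigma=\tau_n/2\}$ parallel to $\gamma(i)$. Recall that $0\le f_i\le1$, and that $f_i$ vanishes on the components of $\partial D_n$ other than $\gamma(i)$. Apply the maximum principle in $D_n$ with the strip between $\gamma(i)$ and $\Gamma'$ removed. It gives $h\ge f_i\min_{\Gamma'}h$ there. By (12) and Harnack's inequality,

$$\max_{\Gamma'}h\le\kappa_n\min_{\Gamma'}h\le2\kappa_nJ_nh(i).$$

Since $\gamma$ is onto, $\sup_{D_n'}h\le2\kappa_n\|J_nh\|$. Substituting in (13) proves (c). ∎

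**Proof of Theorem 6.** Necessity is Theorem 2. For sufficiency, identify $C$ with (9), put $B_n=1/\min_i\pi_n(i)$, and apply Lemma 2 with

$$\varepsilon_n=2^{-n-2}/\max(B_{n+1},B_{n+2}).$$

The resulting prior is inadmissible because $p\ge p_0$. Note that $P_n$, $J_n$ and $S_n$ are contractions for the supremum norms.

For $v\in C$ the number $\pi_nv_n$ does not depend on $n$. On the base where it equals $1$, we have $\|v_n\|\le B_n$. For $v$ in this base put $h_n=S_nv_{n+1}$. By (a) and (b), on $K_n$,

$$|h_{n+1}-h_n|\le|h_{n+1}-S_nJ_{n+1}h_{n+1}|+\|J_{n+1}h_{n+1}-v_{n+1}\|\le(\varepsilon_n+\varepsilon_{n+1})B_{n+2}\le2^{-n-1}.$$

Hence $\Phi v=\lim S_nv_{n+1}$ defines a continuous linear map $C\to\mathcal H(p)$. On the base, $|\Phi v-h_n|\le2^{-n}$ on $K_n$, and so $\|J_n\Phi v-v_n\|\le2^{1-n}$. It follows that, for every $v\in C$,

$$v_l=\lim_nP_l\cdots P_{n-1}J_n\Phi v .$$

Thus $\Phi$ is injective.

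Given $h\in\mathcal H(p)$, put $y_n=J_nh$ and $a_n=\pi_ny_n$. By (a) and (c),

$$\|y_n-P_ny_{n+1}\|\le2\varepsilon_n\|y_{n+1}\|\le2^{-n-1}a_{n+1}. \tag{14}$$

So $(1-2^{-n-1})a_{n+1}\le a_n$, and $a=\sup a_n$ is finite. By (14) the limits $v_l=\lim_nP_l\cdots P_{n-1}y_n$ exist, form an element $v\in C$, and satisfy $\|v_l-y_l\|\le2^{-l}a$. By (c), on $K_n$,

$$|h-S_nv_{n+1}|\le\varepsilon_nB_{n+1}a+2^{-n-1}a\to0 .$$

Thus $h=\Phi v$. A continuous linear bijection between cones with compact bases is a homeomorphism. This proves the first assertion.

For the last assertion, the lower bound is Theorem 2. The cone $[0,\infty)^N$ splits over $k$ ends whenever $N\ge k$, which settles $d\ge3$.

Lemma 2 used $d\ge3$ only to make the arcs in Step 1 disjoint. If $d=2$, start the exhaustion so late that every $\partial D_n$ consists of $k$ curves. The regions between successive boundaries are then annuli. Take $I_n=\{1,\dots,N\}$, $P_n$ the identity and $\pi_n$ uniform, and distribute the labels among the ends, at least one to each. Place the $\Delta_i'$ in the same cyclic order on successive curves. In Step 4 let $F_i$ be an arc containing $\Delta_i'$, or the whole curve if it has only one label. In Step 1 let $Q_i$ be a single subarc of $F_i$. The connecting arcs can then be drawn disjointly in each annulus, and the proof gives $\mathcal H(p)\cong[0,\infty)^N$. ∎

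We have not classified the infinite dimensional cones when $d=2$.

## 6 Examples

An interval has two ends. So do the punctured space $R^d\setminus\{0\}$ and a spherical shell when $d\ge2$. On these domains, all considered in [Ha10], Brown's equation decides admissibility for every $p$ and $V$.

A convex domain with $d\ge2$ has one end. This includes the simplex of multinomial probabilities and the quadrant used for the normal mixture in [Ha10]. For any $V$ satisfying our assumptions, such a domain carries inadmissible priors whose risk no other prior shares. By Theorem 1, their risk is nevertheless matched by a decision function that is not a gradient.

Finally, consider a normal mean restricted to a ball in $R^3$, so that $V=I$. Every inadmissible prior with $\int p^3<\infty$ shares its risk with an infinite dimensional family of priors. Yet there is an inadmissible prior, with $\int p^s<\infty$ for every $0<s<3$, that shares its risk with no other prior.
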